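# When Can We Tell That Randomization Helps? A Sharp Computational Threshold in Multiclass Adversarial Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $K\ge3$ classes, a randomized classifier can have smaller adversarial risk than every deterministic one. The difference, called the randomization gap, can be as large as $(K-2)/(2K)$. Gnecco Heredia et al. (2025) gave an efficiently checkable necessary condition for a positive gap and conjectured that no efficiently checkable condition is both necessary and sufficient. We prove this conjecture, already for three classes in the plane, and determine exactly how much an efficient condition can achieve. We give a polynomial-time sufficient condition that detects every gap larger than $(K-2)/(3K)$. For every $K\ge3$, replacing this constant by any smaller one is NP-hard. Our condition also shows that odd anti-holes alone cannot produce gaps close to $1/2$, which answers a second question from the same paper. The sharp lower bound combines a construction whose gap we compute exactly with a recent hardness theorem for three-colorable graphs.

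## 1 INTRODUCTION

Randomization is a natural defense against adversarial examples. If all classifiers are allowed, it brings no benefit with two classes, but it can reduce the optimal adversarial risk with three or more (Dai et al., 2023; García Trillos et al., 2023). Gnecco Heredia et al. (2025) traced this benefit to three structures among the conflicts of the data: odd holes, odd anti-holes, and cliques whose attack regions have no common point. They also constructed gaps approaching $1/2$. Zhang et al. (2026) then showed that the largest gap with $K$ classes is $1/2-1/K$.

These results do not tell us whether randomization helps on a given distribution. The three structures can be present when the gap is zero. Gnecco Heredia et al. conjectured that no exact criterion can be checked in polynomial time unless P = NP. Even so, an efficient criterion might recognize all gaps except negligible ones. This leads to the following question.

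**How large must the randomization gap be before an efficient test can be guaranteed to recognize that it is positive?**

The answer is two thirds of the largest possible gap. Throughout, we write
$$\sigma_K=\frac{K-2}{2K},\qquad \tau_K=\frac{K-2}{3K}.$$

**Contribution 1: An efficient sufficient condition.** In Section 3 we associate a 2-SAT formula with each finite distribution. If the formula is unsatisfiable, the gap is positive. If it is satisfiable, we find a deterministic classifier whose risk is within $\tau_K$ of the randomized optimum. As a consequence, the gap is below $1/3$ whenever anti-holes are the only one of the three structures present.

**Contribution 2: A matching lower bound for every number of classes.** In Section 4 we show that no efficient condition has a better guarantee, unless P = NP. In fact, for all constants $0\le\beta\le\gamma<\sigma_K$, we settle the complexity of distinguishing a gap of at most $\beta$ from a gap larger than $\gamma$:

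| | $\gamma<\tau_K$ | $\tau_K\le\gamma<\sigma_K$ |
|---|---|---|
| $\beta=0$ | NP-hard | polynomial time |
| $\beta>0$ | NP-hard | NP-hard |

With three classes, for example, gaps range up to $1/6$ and the detection threshold is exactly $1/9$.

The sharp hardness bounds use two theorems from recent preprints (OpenAI, 2026a,b), stated in Section 4.2. Contribution 1 and our proof of the conjecture in the plane do not depend on them.

## 2 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$ and $q(e)=\sum_{i\in e}q_i$. For a graph $G$, the number of vertices is $|G|$ and the independence number is $\alpha(G)$. The set of vertices with a neighbor in $U$ is $N(U)$. An *odd hole* is an induced cycle of odd length at least five, and an *odd anti-hole* is an induced complement of such a cycle.

**Randomization gap.** Let $\mu$ give mass $\omega_i$ to $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[n]$. Fix $p\in(1,\infty]$, and let $B_p(x,\epsilon)$ be the closed $\ell_p$ ball. The adversarial risk of a possibly randomized classifier $f$ is
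$$\sum_{i}\omega_i\sup_{x\in B_p(x_i,\epsilon)}\Pr[f(x)\ne y_i].$$
The gap $\mathrm{rg}(\mu,\epsilon)$ is the optimal deterministic risk minus the optimal randomized risk.

**Conflicts and packings.** A nonempty set $e\subseteq[n]$ is a hyperedge of the *conflict hypergraph* if its labels are distinct and the balls $B_p(x_i,\epsilon)$, $i\in e$, have a common point. Nonempty subsets of hyperedges are hyperedges. The hyperedges of size two form the *conflict graph*. The hypergraph is *conformal* if every clique of this graph is a hyperedge.

A *packing* is an independent set of the conflict graph. A *fractional packing* is a vector $q\in[0,1]^n$ with $q(e)\le1$ for every hyperedge $e$. Let $\mathrm{IP}$ be the largest mass of a packing, and $\mathrm{FP}$ the largest value of $\omega^Tq$ over fractional packings. The optimal deterministic and randomized risks are $1-\mathrm{IP}$ and $1-\mathrm{FP}$ (Dai et al., 2023; Gnecco Heredia et al., 2025, Section 3). Hence
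$$\mathrm{rg}(\mu,\epsilon)=\mathrm{FP}-\mathrm{IP}.$$
The *loss* of a packing $I$ is $\mathrm{FP}-\omega(I)$. Predicting $y_i$ on $B_p(x_i,\epsilon)$ for each $i\in I$ gives a deterministic classifier whose risk exceeds the randomized optimum by at most this loss.

**The decision problem.** An instance consists of $\mu$ and $\epsilon$, given by rational numbers, together with the list of hyperedges. For fixed $K$ this list has polynomial size, and for $p\in\{2,\infty\}$ it can be computed from the points in polynomial time. Our reductions output both the points and the list.

For constants $0\le\beta\le\gamma$, the promise problem $\mathrm{Gap}_{K,p}(\beta,\gamma)$ is to distinguish $\mathrm{rg}(\mu,\epsilon)\le\beta$ from $\mathrm{rg}(\mu,\epsilon)>\gamma$. An algorithm for $\mathrm{Gap}_{K,p}(0,\gamma)$ is the same thing as a sufficient condition for a positive gap that holds whenever the gap exceeds $\gamma$.

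## 3 EVERY GAP LARGER THAN $(K-2)/(3K)$ CAN BE DETECTED EFFICIENTLY

The proofs for this section are in Appendix A.

### 3.1 From a dual solution to a 2-SAT formula

We first decompose the distribution into hyperedges.

**Lemma 3.1.** *One can compute in polynomial time weights $z_e\ge0$ on the hyperedges such that $\sum_ez_e=\mathrm{FP}$ and $\sum_{e\ni i}z_e=\omega_i$ for every $i$.*

Call $e$ *active* if $z_e>0$. Every vector $q$ satisfies
$$\mathrm{FP}-\omega^Tq=\sum_ez_e\bigl(1-q(e)\bigr).\tag{1}$$
Thus the loss of a packing is the total weight of the active hyperedges that it misses. The gap is zero exactly when some packing meets them all. Our test keeps the part of this requirement that involves only binary choices.

1. Start with $U=\emptyset$. While some active $e$ is disjoint from $U$ and has exactly one vertex outside $N(U)$, add that vertex to $U$.
2. Put $W=[n]\setminus(U\cup N(U))$. Call an active hyperedge $e$ *open* if it is disjoint from $U$, and put $e^\circ=e\cap W$.
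3. Form a formula $\Phi$ with variables $t_i$, $i\in W$. Include $\neg t_i\vee\neg t_j$ for each conflict $\{i,j\}\subseteq W$. Include $t_i\vee t_j$ for each open $e$ with $e^\circ=\{i,j\}$.

Since $\Phi$ is a 2-SAT formula, it can be built and solved in polynomial time.

### 3.2 A sufficient condition for a positive randomization gap

**Theorem 3.2.** *Consider an instance with $K\ge3$ classes.*

*a) If $\Phi$ is unsatisfiable, then $\mathrm{rg}(\mu,\epsilon)>0$. Moreover, the conflict graph contains an odd hole or a triangle that is not a hyperedge.*

*b) If $\Phi$ is satisfiable, a packing of loss at most $\tau_K$ can be found in polynomial time.*

*In particular, $\mathrm{Gap}_{K,p}(0,\gamma)$ is solvable in polynomial time for every $\gamma\ge\tau_K$.*

**Illustration.** Suppose the conflict graph is a five-cycle with uniform masses. Then $z_e=1/10$ on each edge and $U$ is empty. The formula asks for exactly one endpoint of every edge, which is impossible on an odd cycle. The test therefore certifies that randomization helps.

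### 3.3 The special case of anti-holes

Gnecco Heredia et al. (2025, Section 5) approach a gap of $1/2$ using non-conformality alone, and again using odd holes. They ask whether constructions based on anti-holes can do the same. Adding an anti-hole of negligible mass to another example is trivial, so we read the question as excluding the other two structures. Theorem 3.2 gives a negative answer.

**Corollary 3.3.** *If the conflict hypergraph is conformal and the conflict graph has no odd hole, then $\mathrm{rg}(\mu,\epsilon)\le\tau_K<1/3$.*

## 4 THE THRESHOLD $(K-2)/(3K)$ CANNOT BE LOWERED

A reduction from independent set faces an immediate obstacle. The labels of a distribution properly color its conflict graph, whereas a hard graph does not come with a $K$-coloring. We need to introduce the labels while losing no more of the gap than Theorem 3.2 forces us to. The proofs for this section are in Appendix B.

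### 4.1 Distributions with an exactly known randomization gap

**Definition.** For $r\in\{2,3\}$, an *$r$-system* is a graph $\Gamma$ with a partition of its vertices into $m$ cliques of size $r$, called *blocks*, such that every triangle of $\Gamma$ is a block. Its *value* is $\mathrm{val}(\Gamma)=\alpha(\Gamma)/m\le1$.

**Theorem 4.1.** *Fix $K\ge3$ and $p\in(1,\infty]$, rational or infinite. From an $r$-system $\Gamma$, one can construct in polynomial time an instance with $K$ classes and a conformal conflict hypergraph such that*
$$\mathrm{rg}(\mu,\epsilon)=\frac{K-2}{rK}\bigl(1-\mathrm{val}(\Gamma)\bigr).$$

**Proof technique.** We replace each vertex of $\Gamma$ by $K$ points of weight $K-1$ and $K$ auxiliary points of weight $1$, with one point of each kind per class. A constant classifier protects weight $K$ in this gadget. The weights are chosen so that any improvement requires protecting two of the heavier points. These carry different labels, so together they conflict with all the heavier points of every neighboring vertex in another block. Improvements over a constant classifier therefore correspond to independent sets of $\Gamma$.

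### 4.2 Hardness of detecting the gap

We use the following results as black boxes. For each fixed $\delta\in(0,1/3)$, there are deterministic polynomial-time maps from 3-SAT formulas to graphs $G$ with these properties.

- **Fact A** (OpenAI, 2026a, main theorem). Satisfiable formulas give three-colorable graphs. Unsatisfiable formulas give $\alpha(G)<\delta|G|$.
- **Fact B** (Khot and Regev, 2008, with the Unique Games Theorem of OpenAI, 2026b). Satisfiable formulas give $\alpha(G)\ge(1/2-\delta)|G|$. Unsatisfiable formulas give $\alpha(G)<\delta|G|$.

**Theorem 4.2.** *Fix $K\ge3$ and $p\in(1,\infty]$, rational or infinite. The following problems are NP-hard, even for conformal conflict hypergraphs:*

*a) $\mathrm{Gap}_{K,p}(0,\gamma)$, for every $0\le\gamma<\tau_K$;*

*b) $\mathrm{Gap}_{K,p}(\beta,\gamma)$, for every $0<\beta\le\gamma<\sigma_K$.*

The two constants come from $r=3$ and $r=2$ in Theorem 4.1. Whether a 2-system has value exactly one is a 2-SAT question, so 2-systems give hardness only when $\beta>0$.

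Assuming P $\ne$ NP, the theorem has two further consequences. First, even when the gap is promised to be zero, no polynomial-time algorithm always finds a packing of loss at most a constant $\gamma<\tau_K$. Running it for its allotted time and checking its output would solve the problem in a). Second, by b), no polynomial-time algorithm estimates the gap within a constant additive error smaller than $\sigma_K/2$. An error of $\sigma_K/2$ is achieved by always answering $\sigma_K/2$.

**Remark 4.3.** Using Håstad (2001) in place of Fact A gives part a) for every $\gamma<\tau_K/8$. Hardness for a constant gap therefore follows from refereed results alone.

### 4.3 The special case of the plane

The dimension in Theorem 4.1 grows with the instance. The conjecture itself needs only two dimensions.

**Theorem 4.4.** *For every $p\in(1,\infty]$, deciding whether $\mathrm{rg}(\mu,\epsilon)=0$ is NP-hard, even for uniform distributions on finite subsets of $\mathbb R^2\times[3]$.*

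## 5 DISCUSSIONS & RELATED WORK

Unless P = NP, the worst-case guarantee of our test cannot be improved by adding further structures, stronger relaxations, or any other polynomial-time computation.

**Closely related work.** The hypergraph description of optimal robust classifiers appears in Feige et al. (2018) and Dai et al. (2023). Gnecco Heredia et al. (2025) support their conjecture by showing that it is co-NP-complete to compare the gap of an abstract hypergraph with a threshold given in the input. That statement covers neither a zero gap nor a fixed number of classes. Zhang et al. (2026) prove that the largest gap is $\sigma_K$ and give certificates for a positive gap. Their certificates require a separately verified upper bound on $\mathrm{IP}$.

For abstract graphs, the hardness of deciding whether a clique bound on the independence number is attained is implicit in Karp (1972); see also Busygin and Pasechnik (2006). Using 2-SAT to test the tightness of a matching bound goes back to Gavril (1977). Rounding with a color class is due to Hochbaum (1983) and is also used by Zhang et al. Our embedding adapts those of Gnecco Heredia et al., with extra coordinates that make selected triangles into hyperedges. The graph products we use are standard, and the planar reduction follows the grid method of Clark et al. (1990). What is new here is the threshold $\tau_K$, with the rounding bound and the $K$-class construction that meet at it.

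**Open problems.** We do not know the detection threshold in a fixed dimension. We also do not claim that Corollary 3.3 is tight, and the largest gap that anti-holes alone can produce remains unknown.

## References

Alon, N. (1994). Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1.

Busygin, S. and Pasechnik, D. V. (2006). On NP-hardness of the clique partition–independence number gap recognition and related problems. *Discrete Mathematics*, 306.

Clark, B. N., Colbourn, C. J., and Johnson, D. S. (1990). Unit disk graphs. *Discrete Mathematics*, 86.

Dahlhaus, E., Johnson, D. S., Papadimitriou, C. H., Seymour, P. D., and Yannakakis, M. (1994). The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23.

Dai, S., et al. (2023). Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. *NeurIPS*.

Feige, U., Mansour, Y., and Schapire, R. E. (2018). Robust inference for multiclass classification. *ALT*.

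García Trillos, N., Jacobs, M., and Kim, J. (2023). The multimarginal optimal transport formulation of adversarial multiclass classification. *JMLR*, 24.

Gavril, F. (1977). Testing for equality between maximum matching and minimum node covering. *Information Processing Letters*, 6.

Gnecco Heredia, L., Sammut, M., Pydi, M. S., Pinot, R., Negrevergne, B., and Chevaleyre, Y. (2025). Unveiling the role of randomization in multiclass adversarial classification: Insights from graph theory. *AISTATS*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48.

Hochbaum, D. S. (1983). Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics*, 6.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*.

Khot, S. and Regev, O. (2008). Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74.

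OpenAI (2026a). Hardness of finding large independent sets in three-colorable graphs. Preprint, September 24, github.com/openai/math.

OpenAI (2026b). The Unique Games Theorem. Preprint, September 23, github.com/openai/math.

Valiant, L. G. (1981). Universality considerations in VLSI circuits. *IEEE Transactions on Computers*, 30.

Zhang, Y., Zhu, Y., Yang, Y., and He, P. (2026). Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274.

## A SUPPLEMENTARY MATERIAL FOR SECTION 3

### A.1 Proof of Lemma 3.1

Minimize $\sum_ez_e$ subject to $z\ge0$ and $\sum_{e\ni i}z_e=\omega_i$ for all $i$. This linear program is feasible because singletons are hyperedges. Its dual maximizes $\omega^Tq$ over all $q\in\mathbb R^n$ with $q(e)\le1$ for every hyperedge $e$.

Replacing the negative coordinates of such a $q$ by zero preserves feasibility, since nonempty subsets of hyperedges are hyperedges. It does not decrease the objective, and the singleton constraints give $q_i\le1$. The common optimal value is therefore $\mathrm{FP}$. An optimal $z$ can be computed in polynomial time by linear programming. ∎

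### A.2 Proofs of Theorem 3.2 and Corollary 3.3

By (1), every optimal fractional packing $q$ has $q(e)=1$ for all active $e$.

We claim that, throughout step 1, every optimal $q$ equals $1$ on $U$, and consequently $0$ on $N(U)$. This holds initially. If $i$ is added because $e\setminus N(U)=\{i\}$, then $q_i=q(e)=1$, which proves the claim. In particular, $U$ is a packing.

At termination, each open $e$ has $e^\circ=e\setminus N(U)$, so
$$q(e^\circ)=1\quad\text{for every optimal }q.\tag{2}$$
Thus $e^\circ$ is nonempty. Since step 1 has stopped, $|e^\circ|\ge2$.

**Proof of a).** If the gap is zero, the indicator vector of a maximum packing is an optimal fractional packing. By (2), its restriction to $W$ satisfies $\Phi$. This proves the first assertion.

For the second, fix an optimal $q$. Suppose that the conflict graph induced on $\{i:q_i=1/2\}$ is bipartite, and let $A$ be one side. Set $t_i$ to true exactly when $q_i>1/2$ or $i\in A$.

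- If both ends of a conflict were true, then $q_i+q_j\le1$ would force both to lie in $A$. This is impossible, so the negative clauses hold.
- If $e^\circ=\{i,j\}$, then $q_i+q_j=1$ by (2). Either one value exceeds $1/2$, or both equal $1/2$ and one of the adjacent vertices $i,j$ lies in $A$. So the positive clauses hold.

Hence, if $\Phi$ is unsatisfiable, there is an odd cycle on which $q=1/2$. A shortest such cycle is induced, so it is an odd hole or a triangle. A triangle with $q$-sum $3/2$ is not a hyperedge.

**Proof of b).** Let $a$ be the total $z$-weight of the open hyperedges with $|e^\circ|=2$. Let $b$ be that of the open hyperedges with $|e^\circ|\ge3$. Then
$$2a+3b\le\sum_e|e|z_e=\sum_i\omega_i=1.$$

Take a satisfying assignment and define
$$I_0=U\cup\{i\in W:t_i\text{ is true}\},\qquad I_c=U\cup\{i\in W:y_i=c\}\quad(c\in[K]).$$
These are packings, since each is a union of two independent sets and no edge joins $U$ to $W$. Each meets every active hyperedge that is not open.

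The packing $I_0$ also meets every open $e$ with $|e^\circ|=2$. By (1), its loss is at most $b$.

The labels in a hyperedge are distinct, so an open $e$ meets exactly $|e^\circ|$ of the packings $I_1,\dots,I_K$. Their average loss is therefore at most $(1-2/K)a+(1-3/K)b$.

The smallest loss among $I_0,\dots,I_K$ is at most any convex combination of these two bounds. In particular, it is at most
$$\frac13\,b+\frac23\left[\Bigl(1-\frac2K\Bigr)a+\Bigl(1-\frac3K\Bigr)b\right]=\frac{K-2}{3K}(2a+3b)\le\tau_K .$$
This proves b). It follows that $\Phi$ is satisfiable when the gap is zero and unsatisfiable when the gap exceeds $\tau_K$.

Under the hypotheses of Corollary 3.3, part a) shows that $\Phi$ is satisfiable. Part b) then bounds the gap by $\tau_K$. ∎

## B SUPPLEMENTARY MATERIAL FOR SECTION 4

### B.1 Proof of Theorem 4.1

**The labeled graph.** Identify the classes with $\mathbb Z_K$. Number the vertices of each block from $0$ to $r-1$, and let $\pi(u)$ be the number of $u$.

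For each $u\in V(\Gamma)$ and $a\in\mathbb Z_K$, create a *core* vertex $(u,a)$ of weight $K-1$ and an *auxiliary* vertex $(u,a)'$ of weight $1$. Both have label $a$, and we say that they lie *above* $u$. The total weight is $rmK^2$, and the masses of $\mu$ are the weights divided by this total.

Define a graph $F$ with three types of edges:

1. $(u,a)\sim(v,b)$ if $uv$ is an edge of $\Gamma$ between different blocks and $a\ne b$;
2. $(u,a)\sim(v,b)$ if $u\ne v$ lie in the same block and $a-\pi(u)=b-\pi(v)$ in $\mathbb Z_K$;
3. $(u,a)\sim(u,b)'$ if $a\ne b$.

Since $r\le K$, adjacent vertices have different labels. The edges of type 2 partition the core vertices above each block into $K$ cliques of size $r$, which we call *cells*.

The neighbors of an auxiliary vertex are pairwise nonadjacent, so it lies in no triangle. A triangle of core vertices projects to a triangle of $\Gamma$, which is a block. Its edges are then of type 2, so it is a cell. The cliques of $F$ are therefore its vertices, its edges and its cells.

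**Realization by points.** Let $n=|F|$. We construct points such that two balls meet exactly when their vertices are adjacent in $F$, and the balls of each cell have a common point. The hyperedges are then precisely the cliques of $F$. In particular, the hypergraph is conformal and can be listed in polynomial time.

For $p=\infty$, take $\epsilon=1$. Let the $j$-th coordinate of $x_i\in\mathbb R^n$ be $0$ if $j=i$, $2$ if $j$ is adjacent to $i$, and $3$ otherwise. Adjacent points are at distance $2$, and distinct nonadjacent points are at distance $3$. On a cell, each coordinate ranges over an interval of length at most $2$. The midpoints of these intervals give a point common to all its balls.

For finite $p$, put $M=2^{\lceil p\rceil}n$. Partition $V(F)$ into *groups*, namely the cells and the auxiliary singletons. Define 0–1 vectors $x_i$ using the following coordinates:

- one for each edge of $F$, equal to $1$ exactly at its endpoints;
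- $n-\deg(i)$ for each vertex $i$, equal to $1$ only at $i$;
- $M$ for each group, equal to $1$ exactly at its members.

Every vector has $n+M$ ones. For $i\ne j$, it follows that
$$\|x_i-x_j\|_p^p=\begin{cases}2n-2&\text{if $i,j$ lie in the same cell},\\ 2(n+M)-2&\text{if they are adjacent and in different groups},\\ 2(n+M)&\text{if they are nonadjacent}.\end{cases}$$
By bisection, find in polynomial time a rational $\epsilon$ with
$$2(n+M)-2\le(2\epsilon)^p<2(n+M).$$
Then two balls meet exactly when their vertices are adjacent. Also $\epsilon^p\ge2M/2^p\ge2n$, so any one point of a cell lies in all the balls of that cell.

**The fractional optimum.** We work with the unnormalized weights. Give each core vertex the value $1/r$ and each auxiliary vertex the value $1-1/r$. This satisfies every edge and cell constraint. Its weight is
$$rmK\left(\frac{K-1}{r}+1-\frac1r\right)=rmK+K(K-2)m.\tag{3}$$

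For an upper bound, add the constraints of the $rmK$ edges $\{(u,a),(u,a+1)'\}$ with coefficient $1$, and those of the $mK$ cells with coefficient $K-2$. Each vertex is counted with exactly its weight, and the right-hand sides sum to (3). Hence (3) is the fractional optimum.

**The integral optimum.** We claim that the largest weight of a packing is
$$rmK+K(K-2)\,\alpha(\Gamma).\tag{4}$$

Let $J$ be a maximum independent set of $\Gamma$. Take all core vertices above $J$ and all auxiliary vertices above its complement. This is a packing of weight $K(K-1)|J|+K(rm-|J|)$, which equals (4).

Conversely, let $I$ be a packing, and let $s_u$ be the number of its core vertices above $u$.

- If $s_u=0$, the weight of $I$ above $u$ is at most $K$.
- If $s_u=1$, at most one auxiliary vertex above $u$ lies in $I$. The weight is again at most $K$.
- If $s_u\ge2$, no auxiliary vertex above $u$ lies in $I$, and the weight is $(K-1)s_u$. Call such a vertex $u$ *heavy*.

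A block with no heavy vertex contributes at most $rK$. The core vertices above any block are covered by $K$ cells, so $\sum s_u\le K$ over that block. A block with at least one heavy vertex therefore contributes at most
$$(K-1)K+(r-1)K=rK+K(K-2).$$

Two heavy vertices $u,v$ in different blocks are nonadjacent in $\Gamma$. Otherwise $I$ would contain some $(u,a)$ and $(v,b)$ with $a\neq b$, joined by an edge of type 1. Choosing one heavy vertex from each block that has one thus gives an independent set of $\Gamma$. At most $\alpha(\Gamma)$ blocks contain a heavy vertex, which proves (4).

Subtracting (4) from (3) and dividing by $rmK^2$ gives the stated gap. ∎

### B.2 Proofs of Theorem 4.2 and Remark 4.3

**Lemma B.1.** *Facts A and B remain true when $G$ is required to be triangle-free.*

*Proof.* Alon (1994) constructs triangle-free $D$-regular graphs, with $D$ arbitrarily large, whose nontrivial eigenvalues are $O(\sqrt D)$ in absolute value. By the expander mixing lemma, for each $\eta>0$ there is therefore a fixed triangle-free graph $T$ in which any two vertex sets of size at least $\eta|T|$ are joined by an edge.

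Let $G\times T$ have vertex set $V(G)\times V(T)$, with $(u,s)\sim(v,t)$ when $uv\in E(G)$ and $st\in E(T)$. It is triangle-free because $T$ is. Colorings of $G$ pull back to colorings of the product, and independent sets pull back to independent sets of the same density.

Given an independent set of the product, consider the vertices $u$ of $G$ above which it has at least $\eta|T|$ elements. By the choice of $T$, these vertices are independent in $G$. The density of the set is thus at most $\alpha(G)/|G|+\eta$. Applying either fact with $\delta/2$ and taking $\eta=\delta/2$ proves the lemma. ∎

**Proof of a).** Choose $\delta\in(0,1/3)$ with $(1-3\delta)\tau_K>\gamma$. Let $G$ be the triangle-free graph given by Fact A and Lemma B.1.

Define $\Gamma$ on $V(G)\times[3]$. Make each set $\{u\}\times[3]$ a block, and join $(u,c)$ to $(v,c)$ whenever $uv\in E(G)$ and $c\in[3]$. A triangle of $\Gamma$ lies in one block or in one of the three copies of $G$. The latter is impossible, so $\Gamma$ is a 3-system with $m=|G|$.

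A proper three-coloring of $G$ gives an independent set of $\Gamma$ meeting every block. For satisfiable formulas, Theorem 4.1 therefore gives gap zero. For unsatisfiable formulas, $\alpha(\Gamma)\le3\alpha(G)<3\delta m$, so the gap exceeds $(1-3\delta)\tau_K>\gamma$.

**Proof of b).** Choose $\delta\in(0,1/4)$ with $4\delta\sigma_K\le\beta$ and $(1-4\delta)\sigma_K>\gamma$. Let $G$ be the triangle-free graph given by Fact B and Lemma B.1.

Compute a maximal matching of $G$, with $m$ edges. The unmatched vertices are independent. If there are at least $\delta|G|$ of them, the formula is satisfiable, and we output a fixed instance without conflicts.

Otherwise, let $\Gamma$ be the subgraph induced on the matched vertices, with the matching edges as blocks. This is a 2-system with $(1-\delta)|G|<2m\le|G|$.

For satisfiable formulas, $\alpha(\Gamma)\ge(1/2-2\delta)|G|$, so $\mathrm{val}(\Gamma)\ge1-4\delta$. For unsatisfiable formulas, $\mathrm{val}(\Gamma)<2\delta/(1-\delta)\le4\delta$. By Theorem 4.1, the gap is at most $\beta$ in the first case and larger than $\gamma$ in the second. ∎

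**Proof of Remark 4.3.** Consider formulas whose clauses each have three literals on distinct variables. Håstad (2001) proves, for each $\delta>0$, that it is NP-hard to distinguish satisfiable formulas from those in which at most a $7/8+\delta$ fraction of the clauses can be satisfied.

Create a vertex for each occurrence of a literal, make each clause a block, and join complementary literals. A triangle cannot meet three blocks, since three literals cannot be pairwise complementary. It cannot meet exactly two blocks, since no clause repeats a literal. We obtain a 3-system whose value is the largest fraction of simultaneously satisfiable clauses. Theorem 4.1 gives gap zero in the first case and at least $(1/8-\delta)\tau_K$ in the second. ∎

### B.3 Proof of Theorem 4.4

Satisfiability is NP-complete for formulas with the following properties (Dahlhaus et al., 1994): the variable–clause incidence graph is planar, each clause has two or three literals, and each variable occurs in exactly three clauses, once with one sign and twice with the other. After negating variables if necessary, each has one positive and two negative occurrences.

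A planar graph of maximum degree at most four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant, 1981). Draw the incidence graph in this way, with grid segments of length $100$. Set $\epsilon=5$.

**Points and labels.** Put a point at every grid node of the drawing except the clause nodes. Subdivide each drawn segment not incident to a clause node into ten equal steps.

On a segment incident to a clause node, put a *terminal* at distance $1$ from that node and another point at distance $11$. Subdivide the remaining length $89$ into nine or ten equal steps.

Each occurrence of a variable now gives a path from the variable's point to a terminal, with all steps in $(5,10]$. Choose between nine and ten steps so that the number of interior points of this path is odd for a positive occurrence and even for a negative one.

Give label 1 to the points at grid nodes and label 2 to their neighbors along the paths. Give distinct labels to the terminals of each clause. Every remaining point has two path neighbors, so we can label these points greedily from $[3]$ with consecutive labels different. Let $\mu$ be uniform on the resulting $n$ labeled points.

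**Conflicts.** Two points on one segment are within distance $10$ exactly when they are consecutive. Points on disjoint segments are at distance at least $100$.

Now take points on two different segments with a common node, at distances $s,t>0$ from it. Their distance is at least $\max(s,t)$, so they can conflict only if each is the first point after that node on its segment. At a node that is not a clause node, both have label 2 and do not conflict. At a clause node, both are terminals.

The terminals of a clause form a hyperedge, since all their balls contain the clause node. The conflict graph thus consists exactly of the paths and one clique per clause.

**The two optima.** Partition the points into hyperedges as follows. The terminals of each clause form one part. On each positive path, pair consecutively the variable's point and the interior points. On each negative path, pair consecutively the interior points. If there are $L$ parts, then $\mathrm{FP}\le L/n$.

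Give value $1/|C|$ to each terminal of a clause $C$, and value $1/2$ to all other points. This is a fractional packing that sums to one on each part. Hence $\mathrm{FP}=L/n$, and the gap is zero exactly when some packing meets every part.

Suppose $I$ is such a packing. Declare a variable true when its point belongs to $I$. For a true variable, the successive pairs force the last interior point of each negative path into $I$. For a false variable, they force the last interior point of the positive path into $I$. Every terminal in $I$ therefore represents a true literal, and the formula is satisfied.

Conversely, take a satisfying assignment. For each true variable, select its point and the interior points at an even number of steps from it. For each false variable, select the interior points at an odd number of steps from it. This set is independent, meets every pair on the paths, and contains no neighbor of the terminal of a true literal. Adding one such terminal per clause gives a packing that meets every part.

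Thus $\mathrm{rg}(\mu,\epsilon)=0$ if and only if the formula is satisfiable. ∎
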